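\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\rem}{\medskip\noindent{\sc Remark:}\hspace{0.5em}}

\title{\bf Scattered data approximation with Neumann boundary conditions
on convex domains in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting scattered data by cosine polynomials is the special case, for the cube,
of least squares approximation by eigenfunctions of the Neumann Laplacian.
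Whether such a fit is stable depends on the largest frequency $\Omega$ and on
the covering radius $\delta$ of the sampling points. We show that on every
compact convex domain, in every dimension, the normal equations with Voronoi
weights have condition number at most
$(e^{\Omega\delta}/(2-e^{\Omega\delta}))^2$ whenever $\Omega\delta<\log2$.
Neither the dimension nor the shape of the domain enters this estimate. We then
admit sparser sampling sets. On a convex polytope the condition number stays
bounded for $\Omega\delta\le\rho<\pi/2$ and $\Omega$ sufficiently large, with
constants depending on the polytope and on $\rho$, and $\pi/2$ cannot be
increased. On the cube we obtain bounds independent of both dimension and
degree: for arbitrary frequency sets if $\rho<\pi/(2\sqrt2)$, and in the optimal
range $\rho<\pi/2$ for cosine polynomials of a given total degree or of bounded
interaction order.
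\end{abstract}

\section{Introduction}

Measurements are seldom taken on a regular grid, and so one often has to
approximate a function $f$ on a domain $K\subset\R^d$ from values $f(x_j)$ at
scattered points. If $f$ is smooth it is natural to fit a combination of slowly
oscillating basis functions in the least squares sense. Before doing so one
would like to know, from the location of the points alone, that the resulting
linear system is well conditioned.

For the cube, Grishin and Strohmer~\cite{GS} proposed cosine polynomials, which
avoid the artificial jumps created by periodic extension. These are the
eigenfunctions of the Laplacian with Neumann boundary conditions, and in this
form the method makes sense on other domains as well. Let $\Omega^2$ bound the
eigenvalues that are used, and let $\delta$ be the largest Euclidean distance
from a point of $K$ to the sampling set. In one dimension, \cite{GS} bounds the
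condition number under a maximal gap condition which in our notation reads
$\Omega\delta<\pi/2$. The proof rests on Wirtinger's inequality. For several
variables the authors point out that the available estimates lose their
sharpness and deteriorate as $d$ grows. The reason is that first derivatives do
not control point values when $d\ge2$.

For bandlimited functions on $\R^d$ more is known. Beurling's
theorem~\cite{Beu}, see also~\cite{OU}, identifies $\pi/2$ as the critical value
of $\Omega\delta$ in every dimension. Gr\"ochenig~\cite{Gro92} obtained explicit
bounds for Voronoi weights under a condition that depends on $d$. Adcock,
Gataric and Hansen~\cite{AGH} proved explicit bounds independent of $d$ for
$\Omega\delta<\log2$, and the existence of bounds, without control of their
size, for $\Omega\delta<\pi/2$. These results carry over to the cube by
reflection. Their proofs use Taylor series or restrictions to lines, and neither
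is available on a general domain, where Neumann eigenfunctions need not be
smooth up to the boundary. Sampling inequalities for eigenfunction expansions in
general settings were proved in~\cite{Pes,FM,CKP}. There $\Omega\delta$ has to
be smaller than an unspecified constant, which depends on quantities such as the
volume doubling constant, and hence on the dimension.

We are thus led to the following questions. Is there an a priori estimate that
is valid on all convex domains in all dimensions at once? Do edges and corners
lower the critical value $\pi/2$? Can estimates that do not depend on the
dimension be pushed beyond $\log2$?

The paper is organized as follows. In Section~\ref{s:convex} we answer the first
question: the explicit bounds of~\cite{AGH} hold, with the same constants, on
every convex domain. Section~\ref{s:comp} draws the consequences for the
conjugate gradient method. In Section~\ref{s:poly} we show that on every convex
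polytope the whole range $\Omega\delta\le\rho<\pi/2$ is admissible once $\Omega$
is large in terms of the polytope and $\rho$. In Section~\ref{s:cube} we return
to the cube. There $\log2\approx0.69$ can be replaced by
$\pi/(2\sqrt2)\approx1.11$ for all frequency sets, and by $\pi/2$ for
polynomials of a given total degree or of bounded interaction order. For total
degree $M$ the condition is $2\delta<1/M$, which is the one-dimensional
condition of~\cite{GS}. Section~\ref{s:ex} gives examples that show in which
sense these results are sharp.

Two natural statements are not proved here. We do not reach $\pi/2$ for all
convex domains and all $\Omega$, and on the cube we do not reach $\pi/2$
uniformly in $d$ for arbitrary frequency sets. Moreover, only the constants of
Section~\ref{s:convex} are small enough to be of numerical use.

\medskip

Our main tool comes from the theory of diffusion semigroups. It is the
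dimension-free Harnack inequality of F.-Y.~Wang~\cite{Wang}, which takes the
place of both Wirtinger's inequality and the Taylor expansion.
Sections~\ref{s:poly} and~\ref{s:cube} also use the idea of Olevskii and
Ulanovskii~\cite{OU} of restricting a function to lines through a point where
its modulus is maximal.

\section{Nonuniform sampling, Neumann eigenfunctions, and the heat semigroup}
\label{s:convex}

By a \emph{convex domain} we mean a closed convex set $K\subset\R^d$ with
nonempty interior. No smoothness of the boundary is assumed. Let $L=-\Delta$ be
the Neumann Laplacian, that is, the operator of the form $\int_K|\nabla f|^2$ on
$H^1(K)$. We write $\|\cdot\|$ for the norm of $L^2(K)$ and $E_\Omega(K)$ for
the space of real functions in the spectral subspace of $L$ belonging to
$[0,\Omega^2]$.

If $K$ is compact, $E_\Omega(K)$ has a finite orthonormal basis $\{\phi_k\}$ of
eigenfunctions. Given distinct sampling points $x_1,\dots,x_J\in K$, let
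\[
\delta=\max_{x\in K}\min_j|x-x_j|
\]
be their covering radius, and let $w_j$ be the volume of the Voronoi cell of
$x_j$ in $K$. For sampling values $s_j$ we consider
\begin{equation}
\min_{p\in E_\Omega(K)}\ \sum_{j=1}^J|p(x_j)-s_j|^2w_j .
\label{lsp}
\end{equation}
The normal equations for $p=\sum c_k\phi_k$ are $Ac=y$, where
\begin{equation}
A_{k,l}=\sum_jw_j\phi_k(x_j)\phi_l(x_j),\qquad y_k=\sum_jw_js_j\phi_k(x_j).
\label{normal}
\end{equation}
We denote the spectral condition number of $A$ by $\kappa(A)$.

Call a measurable map $T:K\to K$ a \emph{$\delta$-map} if $|Tx-x|\le\delta$ for
all $x$. The map that sends $x$ to a nearest sampling point is a $\delta$-map,
and for this map
\begin{equation}
\langle Ac,c\rangle=\sum_jw_jp(x_j)^2=\|p\circ T\|^2,\qquad |c|=\|p\|.
\label{form}
\end{equation}
We therefore have to compare $p\circ T$ with $p$. For this purpose put
\[
\osc_\delta f(x)=\sup\{|f(x')-f(x)|:\ x'\in K,\ |x'-x|\le\delta\}.
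\]

\begin{theorem}
\label{th:convex}
Let $K\subset\R^d$ be a convex domain and $\Omega,\delta>0$.

\noindent
(i) Every $f\in E_\Omega(K)$ is continuous on $K$ and satisfies
\begin{equation}
\|\osc_\delta f\|\le(e^{\Omega\delta}-1)\|f\| .
\label{osc}
\end{equation}
In particular $\|f\circ T\|\le e^{\Omega\delta}\|f\|$ for every $\delta$-map $T$.

\noindent
(ii) Let $K$ be compact and let the sampling points have covering radius
$\delta$. If $\Omega\delta<\log2$, then the eigenvalues of $A$ lie in
$[(2-e^{\Omega\delta})^2,e^{2\Omega\delta}]$. Hence $A$ is invertible and
\begin{equation}
\kappa(A)\le\Big(\frac{e^{\Omega\delta}}{2-e^{\Omega\delta}}\Big)^2 .
\label{cond}
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $P_t=e^{-tL/2}$. This operator has a symmetric nonnegative kernel, and
$P_t1=1$. We use \emph{Wang's Harnack inequality}: for Borel functions $g\ge0$,
points $x,x'\in K$ and $t>0$,
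\begin{equation}
\big(P_tg(x')\big)^2\le e^{|x-x'|^2/t}\,P_t(g^2)(x).
\label{harnack}
\end{equation}
It was proved in~\cite{Wang} for manifolds and in~\cite{Li} for
$RCD(0,\infty)$ spaces, a class that contains every convex domain with Lebesgue
measure~\cite{AGS}.

Since $f$ has bounded spectrum, $g=e^{tL/2}f$ belongs to $L^2(K)$, and $f=P_tg$.
Consider the variance $V=P_t(g^2)-f^2\ge0$. As $P_t$ preserves integrals,
\begin{equation}
\int_KV=\|g\|^2-\|f\|^2\le(e^{t\Omega^2}-1)\|f\|^2 .
\label{var}
\end{equation}
Fix $x,x'\in K$ with $|x-x'|\le\delta$, and write $D=f(x')-f(x)$ and
$\beta=e^{\delta^2/t}$. For $c\in\R$ we apply~\eqref{harnack} to the function
$|g-f(x)+c|$ and obtain
\[
(D+c)^2\le\beta\,\big(V(x)+c^2\big).
\]
The choice $c=D/(\beta-1)$ gives $D^2\le(\beta-1)V(x)$. This shows that $f$ is
continuous, and together with~\eqref{var} it yields
\[
\|\osc_\delta f\|^2\le(e^{\delta^2/t}-1)(e^{t\Omega^2}-1)\|f\|^2 .
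\]
On $\R^d$ the same product is obtained in~\cite{AGH} from the Taylor series. As
there, we take $t=\delta/\Omega$ and arrive at~\eqref{osc}.

(ii) We have $|p\circ T-p|\le\osc_\delta p$. Now combine~\eqref{form},
\eqref{osc} and the triangle inequality.
\end{proof}

\rem The proof uses only~\eqref{harnack} and the spectral theorem. It therefore
applies unchanged to compact manifolds with nonnegative Ricci curvature and
convex or empty boundary. On the other hand, convexity cannot simply be dropped.
A domain made of two fixed rooms joined by a very narrow passage has two
arbitrarily small Neumann eigenvalues. With a single sampling point, $A$ is then
singular although $\Omega\delta$ is as small as we please.

\section{Computation of the least squares approximation}
\label{s:comp}

Theorem~\ref{th:convex} tells us how many eigenfunctions a given sampling set can
safely carry.

\begin{algorithm}[Scattered data approximation on a convex domain]
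\mbox{}\\
{\bf Input:} A compact convex domain $K$ with its Neumann eigenfunctions, points
$x_j$, values $s_j$, and a number $0<\rho<\log2$.\\
{\bf Step 1:} Determine $\delta$ and the weights $w_j$, and set
$\Omega=\rho/\delta$.\\
{\bf Step 2:} Solve the normal equations~\eqref{normal} by the conjugate
gradient method.\\
{\bf Output:} The solution $p=\sum c_k\phi_k$ of~\eqref{lsp}.
\end{algorithm}

By~\eqref{cond} we have $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)\le e^\rho-1$. The
standard estimate~\cite{GL} for the iterates $c^{(n)}$ thus becomes
\[
\|c^{(n)}-c\|_A\le2(e^\rho-1)^n\|c^{(0)}-c\|_A .
\]
The number of iterations is bounded independently of $K$, $d$, $\Omega$ and $J$.
On the cube each iteration can be carried out by the discrete cosine transform,
as in~\cite{GS}. We make no such claim for other domains.

\rem The usual argument, cf.~\cite{Gro20}, also bounds the error. Let
$s_j=f(x_j)+e_j$ with $f$ continuous, and put $\gamma=(2-e^\rho)^{-1}$. For
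$q\in E_\Omega(K)$, the samples of $p-q$ are the orthogonal projection of
$(s_j-q(x_j))_j$ in the weighted inner product. Hence
\[
\|f-p\|\le(1+\gamma)|K|^{1/2}\min_{q\in E_\Omega(K)}\|f-q\|_\infty
+\gamma\Big(\sum_jw_je_j^2\Big)^{1/2}.
\]

\section{Scattered data approximation on polytopes}
\label{s:poly}

Only very few polytopes tile space by reflection. For the others, Neumann
eigenfunctions can be singular along the edges, and Beurling's theorem does not
apply. Nevertheless its constant survives.

\begin{theorem}
\label{th:poly}
Let $K\subset\R^d$ be a compact convex polytope with nonempty interior, and let
$0<\rho<\pi/2$. There are constants $\Omega_0$ and $C$, depending only on $K$
and $\rho$, such that $A$ is invertible and $\kappa(A)\le C$ whenever
$\Omega\ge\Omega_0$ and $\Omega\delta\le\rho$.
\end{theorem}

The proof requires two lemmas. We rescale so that $\delta\le1$, and call a
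convex domain $K$ \emph{$(\sigma,c)$-stable} if
\[
\|f\circ T\|\ge c\|f\|\qquad
\text{for all $f\in E_\sigma(K)$ and all $1$-maps $T$.}
\]
The first lemma says that stability is a local property.

\begin{lemma}
\label{le:local}
Given $d$, $0<\sigma<\sigma'$ and $c>0$, there are $\ell,C>0$ with the following
property. Let $K\subset\R^d$ be a convex domain and $U\subset K$ a measurable
set. Suppose that for every $x\in K\setminus U$ some $(\sigma',c)$-stable convex
domain coincides with $K$ in the ball $B(x,\ell)$. Then for all
$f\in E_\sigma(K)$ and all $1$-maps $T$,
\begin{equation}
\|f\|\le C\big(\|f\circ T\|+\|f\|_{L^2(U)}\big).
\label{local}
\end{equation}
\end{lemma}

\begin{proof}
We first show that on every convex domain, for every $1$-map $T$,
\begin{equation}
\|f\circ T\|\le e\,(3\Omega)^{d/2}\|f\|,\qquad f\in E_\Omega(K),\ \Omega\ge1 .
\label{high}
\end{equation}
Put $r=1/\Omega$, $F=|f|+\osc_rf$ and $B_K(x,r)=B(x,r)\cap K$. Then
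$\|F\|\le e\|f\|$ by~\eqref{osc}. If $z\in B_K(Tx,r)$, then $|f(Tx)|\le F(z)$,
and by convexity
\[
|B_K(Tx,r)|\ge(r/3)^d|B_K(Tx,3)|\ge(r/3)^d|B_K(z,2)| .
\]
Averaging over these $z$ gives
\[
f(Tx)^2\le(3/r)^d\int_{B_K(x,2)}\frac{F(z)^2}{|B_K(z,2)|}\,dz ,
\]
and~\eqref{high} follows by integration in $x$. Summing~\eqref{high} over dyadic
spectral intervals, we get for all $u\in L^2(K)$ and all Schwartz functions
$\psi$
\begin{equation}
\|(\psi(\sqrt L)u)\circ T\|\le
C_d\sup_{\lambda\ge0}(1+\lambda)^d|\psi(\lambda)|\;\|u\| .
\label{mult}
\end{equation}

Choose a smooth even function $0\le\Phi\le1$ that equals $1$ on
$[-\sigma,\sigma]$ and vanishes outside $[-\sigma',\sigma']$. Define an operator
from $L^2(K)$ to $L^2(K)\oplus L^2(K)$ by
\[
Su=\big(c^{-1}(\Phi(\sqrt L)u)\circ T,\ u-\Phi(\sqrt L)u\big).
\]
Then $\|S\|\le C_1:=1+e^{\sigma'}/c$, and on a $(\sigma',c)$-stable domain
$\|Su\|\ge\|u\|/\sqrt2$. We approximate $\Phi$ in the Schwartz space by a real
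even function $\Phi_R$ whose Fourier transform is supported in $[-R,R]$.
By~\eqref{mult} we can choose $R$, independently of the domain and of $T$, so
that the corresponding operator satisfies $\|S-S_R\|\le0.1$. On stable domains
we then have $\|S_Ru\|\ge0.6\|u\|$.

The operator $\Phi_R(\sqrt L)$ is a superposition of the wave operators
$\cos(t\sqrt L)$ with $|t|\le R$. By finite speed of propagation, $S_Ru$
vanishes at distance greater than $R+1$ from the support of $u$. For the same
reason it depends only on the parts of the domain and of $T$ within distance
$R+2$ of that support.

Now let $f\in E_\sigma(K)$. Tile $\R^d$ by cubes of side $n$ and remove from
each cube a margin of width $R+2$. Call the remaining cubes $Q$. Averaging over
the translates of the tiling, we find one for which the margins carry at most
the fraction $2d(R+2)/n$ of $\|f\|^2$. We fix $n$ so that this fraction is at
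most $\theta^2$, where $\theta=1/(2+4C_1)$, and we set $\ell=\sqrt d\,n+R+3$.

Let $u_Q$ be the restriction of $f$ to $(Q\cap K)\setminus U$. If $u_Q\ne0$,
then $K$ coincides with a stable domain within distance $R+2$ of $Q$. We
transfer $T$ to that domain by keeping it within distance $R+1$ of $Q$ and using
the identity elsewhere. It follows that $\|S_Ru_Q\|\ge0.6\|u_Q\|$. The functions
$S_Ru_Q$ have disjoint supports, so $u=\sum u_Q$ satisfies
$\|S_Ru\|\ge0.6\|u\|$ and hence $\|Su\|\ge\|u\|/2$. Since
$Sf=(c^{-1}f\circ T,0)$, we conclude that
\[
\|f\|\le2c^{-1}\|f\circ T\|+(1+2C_1)\|f-u\| .
\]
Finally $\|f-u\|\le\theta\|f\|+\|f\|_{L^2(U)}$, which gives~\eqref{local}.
\end{proof}

The second lemma treats the local models of a polytope.

\begin{lemma}
\label{le:cone}
Let $a_1,\dots,a_m$ be unit vectors such that the cone
$K=\{x:a_i\cdot x\ge0,\ i=1,\dots,m\}$ has nonempty interior. For every
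$0<\sigma<\pi/2$ there is a $c>0$ such that $K$ is $(\sigma,c)$-stable.
\end{lemma}

\begin{proof}
We use induction on $m$. Fix $\eta>0$ with $\sigma_1=\sigma+\eta<\pi/2$.

Let $m=0$, so that $K=\R^d$. Here we argue as in~\cite{OU}. Choose $\eps>0$ with
$\alpha=\sigma_1(1+\eps)<\pi/2$, and a real Schwartz function $\chi$ with
$\chi(0)=1$ and frequencies in $B(0,\eta)$. For $z\in\R^d$ the function
$F=f\chi(\cdot-z)$ attains its maximal modulus at some point $x_0$. A bounded
function of one variable with frequencies in $[-\sigma_1,\sigma_1]$ whose
modulus has the maximum $1$ at the origin has modulus at least
$\cos(\sigma_1t)$ for $|t|<\pi/(2\sigma_1)$, see~\cite[Lemma~1]{OU}. Applied to
the lines through $x_0$, this gives $|F(Tx)|\ge|f(z)|\cos\alpha$ for
$|x-x_0|\le\eps$. Thus
\[
|B(0,\eps)|\,f(z)^2\cos^2\alpha\le\int f(Tx)^2\chi(Tx-z)^2\,dx ,
\]
and integration in $z$ proves stability.

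Now let $m\ge1$. Let $Z=\{x:a_i\cdot x=0\text{ for all }i\}$ be the edge of the
cone and $r(x)$ the distance from $x$ to $Z$. On $K$ we have
$\max_ia_i\cdot x\ge c_0r(x)$ with $c_0>0$. Hence, if $r(x)>\ell/c_0$, one of
the $m$ inequalities can be omitted without changing $K\cap B(x,\ell)$. By the
induction hypothesis and Lemma~\ref{le:local} there are $R,C>0$ such that
\begin{equation}
\|f\|\le C\big(\|f\circ T\|+\|f\|_{L^2(r\le R)}\big),
\qquad f\in E_{\sigma_1}(K).
\label{tube}
\end{equation}
It remains to remove the last term. We need two facts.

(a) \emph{If $\mu$ is an even entire function of exponential type $\eta$, real
and bounded on $\R$, then multiplication by $\mu(r)$ maps $E_\sigma(K)$ into
$E_{\sigma+\eta}(K)$.}

(b) \emph{There is a $c_1>0$ with $\|f\|_{L^2(r\ge2R)}\ge c_1\|f\|$ for all
$f\in E_\sigma(K)$.}

Write $K=K_0\times Z$, where $K_0$ is a cone of dimension $n\ge1$, and consider
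$K_0$ first. Expand $f=\sum f_j(r)Y_j$ in the Neumann eigenfunctions $Y_j$ of
the spherical cross-section of $K_0$, with eigenvalues $\lambda_j$. On the
$j$-th term $L$ is diagonalized by the Hankel transform of order
$\nu_j=(\lambda_j+(n-2)^2/4)^{1/2}$, see~\cite{CT}. For $n=1$ there is a single
term, and its order is $-1/2$. By the Paley--Wiener theorem for the Hankel
transform~\cite{Gri}, a function $f\in L^2(K_0)$ has spectrum in $[0,\sigma^2]$
if and only if each $r^{n/2-1-\nu_j}f_j(r)$ extends to an even entire function
of exponential type at most $\sigma$. This proves (a) on $K_0$. It also shows
that no nonzero $f\in E_\sigma(K_0)$ vanishes for $r\ge2R$. The restriction map
from $E_\sigma(K_0)$ to $L^2(r\le2R)$ is compact by Rellich's theorem, so its
norm is attained and is less than $1$. This proves (b) on $K_0$.

On $K$ we take the Fourier transform along $Z$. At the frequency $\zeta$ we
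obtain a function on $K_0$ of bandwidth $(\sigma^2-|\zeta|^2)^{1/2}\le\sigma$.
This gives (b) at once, and (a) follows from
\[
\big((\sigma^2-|\zeta|^2)^{1/2}+\eta\big)^2+|\zeta|^2\le(\sigma+\eta)^2 .
\]

We apply (a) to a multiplier that vanishes to high order on the edge. Let
$q(t)=1-\sin t/t$ and $\mu(r)=q(\eta r/N)^N$. We have $0\le q\le2$ and
$q(t)\sim t^2/6$ as $t\to0$. Moreover $q$ increases on $[0,\pi]$, and
$q\ge1-1/\pi$ on $[\pi,\infty)$. Put $\mu_0=\mu(R)>0$. For large $N$ it follows
that $\mu\le\mu_0$ on $[0,R]$ and $\mu\ge3^N\mu_0$ on $[2R,\infty)$. For
$f\in E_\sigma(K)$ we insert $\mu(r)f$ into~\eqref{tube} and use (b):
\[
3^N\mu_0c_1\|f\|\le\|\mu(r)f\|\le C\big(2^N\|f\circ T\|+\mu_0\|f\|\big).
\]
Neither $C$ nor $c_1$ depends on $N$. We choose $N$ with $3^Nc_1\ge2C$ and
absorb the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Dilation by $t=\Omega/\rho$ turns $K$ into $tK$, the bandwidth into $\rho$, and
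the nearest point map into a $1$-map. If some of the facet hyperplanes of $K$
have no common point, then by compactness the largest of their distances from
$x$ has a positive minimum over $x\in K$. Consequently, for fixed $\ell$ and
large $t$, the facet hyperplanes of $tK$ that meet a ball $B(x,\ell)$,
$x\in tK$, always have a common point. In this ball $tK$ coincides with a
translate of one of finitely many polyhedral cones. Fix
$\sigma'\in(\rho,\pi/2)$. By Lemma~\ref{le:cone} these cones are
$(\sigma',c)$-stable with a common $c$. Lemma~\ref{le:local} with $U=\emptyset$
and~\eqref{form} bound the smallest eigenvalue of $A$ from below. The largest
one is at most $e^{2\rho}$ by Theorem~\ref{th:convex}(i).
\end{proof}

\section{Cosine polynomials in high dimensions}
\label{s:cube}

Let $K=[0,1]^d$ and let $\Gamma\subset\N_0^d$ be a finite set of frequencies. In
this section $A$ is the matrix~\eqref{normal} formed with the normalized
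functions $\prod_i\cos(\pi k_ix_i)$, $k\in\Gamma$. If $|k|\le M$ for all
$k\in\Gamma$, these functions lie in $E_\Omega(K)$ with $\Omega=\pi M$.

\begin{theorem}
\label{th:cube}
Suppose that $|k|\le M$ for all $k\in\Gamma$ and that $\pi M\delta\le\rho$. In
each of the following cases $A$ is invertible, and $\kappa(A)$ is bounded
independently of $d$, $M$, $\Gamma$ and the sampling points.

\noindent
(i) If $\rho<\pi/(2\sqrt2)$, then $\kappa(A)\le C(\rho)$.

\noindent
(ii) (Total degree.) If $\rho<\pi/2$ and $k_1+\dots+k_d\le M$ for all
$k\in\Gamma$, then $\kappa(A)\le C(\rho)$.

\noindent
(iii) (Interaction order $q$.) If $\rho<\pi/2$ and every $k\in\Gamma$ has at
most $q$ nonzero entries, then $\kappa(A)\le C(\rho,q)$.
\end{theorem}

The largest eigenvalue is again at most $e^{2\rho}$. To treat the smallest one
we regard a cosine polynomial as a periodic function on $\R^d$ and dilate by
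$\pi M/\rho$. We obtain a real trigonometric polynomial $f$ whose frequencies
$\xi$ satisfy $|\xi|\le\rho$. In the rest of this section $\|\cdot\|$ is the
normalized $L^2$ norm over a period, and $P_t$ is convolution with the Gaussian
of covariance $tI$. By~\eqref{form} and the symmetry of $f$ it suffices to prove
\begin{equation}
\|h\|\ge c\|f\|,\qquad\text{where }h(x)=\min_{|u|\le1}|f(x+u)| .
\label{goal}
\end{equation}

The argument for $m=0$ in Lemma~\ref{le:cone} loses a factor that depends on
$d$, both in the window $\chi$ and in the volume of the small ball. We replace
the window by a Gaussian and the volume estimate by~\eqref{harnack}. Define
\[
W_tf(x)=\max_{u\in\R^d}|f(x+u)|\,e^{-|u|^2/2t},\qquad \tn{f}_t=\|W_tf\|,
\]
and $W_0f=|f|$. Each $\tn{\cdot}_t$ is a translation invariant norm, and these
norms increase with $t$. A Gaussian window is not bandlimited, so we need a
version of the cosine inequality with an error term. The inequality without
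error term goes back to Duffin and Schaeffer, cf.~\cite{OU}.

\begin{lemma}
\label{le:cos}
Let $a\ge1$ and $1\le b<\pi/2$. Let $\varphi$ be entire and real on $\R$, with
$|\varphi|\le\varphi(0)$ on $\R$ and
$|\varphi(\zeta)|\le Ge^{(\operatorname{Im}\zeta)^2/2a}$ on $\C$. Then
\[
\varphi(r)\ge\varphi(0)\cos b-4Ge^{-ab^2/2},\qquad0\le r\le1 .
\]
\end{lemma}

\begin{proof}
Let $0<r\le1$ and $\zeta_n=n\pi/b$. We integrate
$\varphi(\zeta)/(\zeta(\zeta-r)\sin b\zeta)$ over the boundary of the strip
$|\operatorname{Im}\zeta|\le Y$. Since $\varphi'(0)=0$, the residue theorem
gives
\[
\varphi(r)=\varphi(0)\frac{\sin br}{br}
-\sum_{n\ne0}(-1)^nc_n\varphi(\zeta_n)+I,\qquad
c_n=\frac{r\sin br}{b\,\zeta_n(\zeta_n-r)}>0 .
\]
On each of the two lines $|\sin b\zeta|\ge\sinh bY$ and
$\int|\zeta(\zeta-r)|^{-1}|d\zeta|\le\pi/Y$. Hence
\[
|I|\le\frac{1}{Y\sinh bY}\sup_{|\operatorname{Im}\zeta|=Y}|\varphi(\zeta)| .
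\]
Taking $\varphi(\zeta)=\cos b\zeta$ and $Y\to\infty$, we find
$\sum c_n=\sin(br)/(br)-\cos br$. For the given $\varphi$ it follows that
$\varphi(r)\ge\varphi(0)\cos br-|I|$. Now take $Y=ab$ and use
$\sinh(ab^2)\ge e^{ab^2}/4$.
\end{proof}

The next result reduces~\eqref{goal} to an estimate for the backward heat flow
$P_s^{-1}=e^{-s\Delta/2}$.

\begin{proposition}
\label{pr:crit}
Let $1\le b<\pi/2$, $2\le s\le\tau$ and $1/a=1/s+1/\tau$. Let $f$ be a real
trigonometric polynomial with frequencies $|\xi|\le\rho$ such that
\begin{equation}
\tn{P_s^{-1}f}_{\tau-s}\le\frac{\cos b}{32}\,e^{ab^2/2}\,\tn{f}_\tau .
\label{crit}
\end{equation}
Then~\eqref{goal} holds with a constant $c>0$ that depends only on $\rho$, $b$
and $\tau$.
\end{proposition}

\begin{proof}
We first control $f$ at complex points. Let $g=P_s^{-1}f$ and let $X$ be a
standard Gaussian vector in $\R^d$. For $z\in\C^d$,
\[
f(x+z)=\E\Big[g(x+\sqrt s\,X)
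\exp\Big(\frac{z\cdot X}{\sqrt s}-\frac{z\cdot z}{2s}\Big)\Big],
\]
so that $|f(x+z)|^2\le e^{|z|^2/s}P_s(g^2)(x)$ by the Cauchy--Schwarz
inequality. Put
\[
G(x)=\sup_{u,v\in\R^d}|f(x+u+iv)|
\exp\Big(-\frac{|u|^2}{2\tau}-\frac{|v|^2}{2s}\Big).
\]
Split $u=u_1+u_2$ with $u_2=(s/\tau)u$. Then
$|u|^2/\tau=|u_1|^2/(\tau-s)+|u_2|^2/s$, where the first term is absent if
$\tau=s$. The preceding inequality at the point $x+u_1$, with $z=u_2+iv$, gives
$G^2\le P_s\big((W_{\tau-s}g)^2\big)$. Therefore
\begin{equation}
\|G\|\le\tn{P_s^{-1}f}_{\tau-s}.
\label{G}
\end{equation}
The same computation with $s=\tau=t$ and $v=0$ shows that
\begin{equation}
\tn{F}_t\le e^{t\rho^2/2}\|F\|
\label{W}
\end{equation}
for all $t>0$ and all real trigonometric polynomials $F$ with frequencies
$|\xi|\le\rho$.

Next fix $x$ and let the maximum that defines $W_\tau f(x)$ be attained at
$u_0$. For a real unit vector $\theta$ we apply Lemma~\ref{le:cos} to
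\[
\varphi(\zeta)=\pm f(x+z)\,e^{-z\cdot z/2\tau},\qquad z=u_0+\zeta\theta .
\]
Its hypotheses hold with $\varphi(0)=W_\tau f(x)$ and $G=G(x)$. With
$R_1=4e^{-ab^2/2}G$ we obtain
\[
|f(x+u_0+u)|\,e^{-|u_0+u|^2/2\tau}\ge W_\tau f(x)\cos b-R_1(x),\qquad|u|\le1 .
\]
If on the left we replace $f$ by a translate $f_w=f(\cdot+w)$, we change the
left-hand side by at most $W_\tau(f_w-f)(x)$. Dropping the Gaussian factor, we
get
\[
h(x+u_0+w)\ge W_\tau f(x)\cos b-R_1(x)-W_\tau(f_w-f)(x).
\]
We average over $w=\sqrt\eps\,X$, write $R_2=\E\,W_\tau(f_w-f)$, and
apply~\eqref{harnack} on $\R^d$:
\[
W_\tau f(x)\cos b-R_1(x)-R_2(x)\le P_\eps h(x+u_0)
\le e^{|u_0|^2/2\eps}\big(P_\eps(h^2)(x)\big)^{1/2}.
\]
This is useful if $|u_0|\le D$, for a number $D$ still to be chosen. If
$|u_0|>D$, then $W_\tau f(x)\le R_3(x):=e^{-D^2/4\tau}W_{2\tau}f(x)$. So at
every point
\begin{equation}
W_\tau f\,\cos b\le R_1+R_2+R_3+e^{D^2/2\eps}\big(P_\eps(h^2)\big)^{1/2}.
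\label{point}
\end{equation}

It remains to take norms. By~\eqref{crit} and~\eqref{G},
$\|R_1\|\le\frac18\tn{f}_\tau\cos b$. Parseval's identity gives
$\E\|f_w-f\|^2\le\eps\rho^2\|f\|^2$, and thus by~\eqref{W}
\[
\|R_2\|\le\rho\sqrt\eps\,e^{\tau\rho^2/2}\|f\|,\qquad
\|R_3\|\le e^{\tau\rho^2-D^2/4\tau}\|f\| .
\]
We choose $\eps$ and $D$, in terms of $\rho$, $b$ and $\tau$ only, so that both
are at most $\frac18\|f\|\cos b$. Since $\|f\|\le\tn{f}_\tau$ and $P_\eps$
preserves integrals, \eqref{point} yields
$\frac12\|f\|\cos b\le e^{D^2/2\eps}\|h\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cube}]
(i) Choose $b\in[1,\pi/2)$ with $b^2>2\rho^2$ and take $\tau=s$, so that
$a=s/2$. The left-hand side of~\eqref{crit} is then
$\|P_s^{-1}f\|\le e^{s\rho^2/2}\|f\|$. Hence~\eqref{crit} holds if $s$ is large
in terms of $\rho$.

For (ii) and (iii) choose $\rho<\rho_1<b<\pi/2$ with $b\ge1$, and take
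$\tau=ns$, where $n$ is so large that $nb^2/(n+1)>\rho_1^2$. Then
$a=ns/(n+1)$. It suffices to show that every translation invariant norm
$\tn{\cdot}$ on the complex trigonometric polynomials satisfies
\begin{equation}
\tn{P_s^{-1}f}\le C(1+s)^Ce^{s\rho_1^2/2}\,\tn{f},\qquad s>0,
\label{back}
\end{equation}
with $C$ depending only on $\rho$, $\rho_1$ and, in case (iii), $q$. Indeed, we
apply this to $\tn{\cdot}_\tau\ge\tn{\cdot}_{\tau-s}$ and obtain~\eqref{crit}
for large $s$.

(ii) Here $\sum|\xi_i|\le\rho$. For $\omega\in\{-1,1\}^d$ let
$D_\omega=\omega\cdot\nabla$. Since $|\omega\cdot\xi|\le\rho$, the interpolation
formula behind Bernstein's inequality~\cite[Chapter~11]{Boas} gives
\[
D_\omega f=\frac{4\rho}{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,
f\Big(\cdot+\frac{(2j+1)\pi}{2\rho}\,\omega\Big),
\]
whence $\tn{D_\omega f}\le\rho\tn{f}$. The Laplacian is the average of
$D_\omega^2$ over all $\omega$. On polynomials with these frequencies it
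therefore has norm at most $\rho^2$, and $P_s^{-1}$ has norm at most
$e^{s\rho^2/2}$.

(iii) We first show that the Schr\"odinger group grows polynomially:
\begin{equation}
\tn{e^{-it\Delta}f}\le C(1+|t|)^q\,\tn{f},\qquad t\in\R .
\label{schr}
\end{equation}
Let $\chi$ be smooth, equal to $1$ on $[0,\rho^2]$, and supported in
$[-1,\rho_1^2]$. The function $m_t(\xi)=e^{it\xi^2}\chi(\xi^2)$ of one variable
is the Fourier transform of a complex measure of total mass $1$ and total
variation at most $C(1+|t|)$. By the Jordan decomposition,
\[
m_t=1+\sum_{l=1}^4\alpha_l(\widehat{\nu_l}-1)
\]
with probability measures $\nu_l$ and $|\alpha_l|\le C(1+|t|)$. For $z\in\C^4$
let $Q(z)$ be the Fourier multiplier with symbol
\[
\prod_{i=1}^d\Big(1+\sum_{l=1}^4z_l\big(\widehat{\nu_l}(\xi_i)-1\big)\Big).
\]
For $z\in[0,\frac14]^4$ this is convolution with a probability measure, so
$\tn{Q(z)f}\le\tn{f}$. A factor with $\xi_i=0$ equals $1$. Hence $Q(z)f$ is a
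polynomial of degree at most $q$ in four variables, whatever $d$ is.
Interpolation on $[0,\frac14]^4$ bounds its coefficients by $C_q\tn{f}$. Since
$Q(\alpha)f=e^{-it\Delta}f$, this proves~\eqref{schr}.

Finally write $e^{s\lambda/2}\chi(\lambda)=\int k_s(t)e^{it\lambda}\,dt$.
Integration by parts gives
\[
|k_s(t)|\le C(1+s)^{q+2}e^{s\rho_1^2/2}(1+|t|)^{-q-2}.
\]
As $P_s^{-1}f=\int k_s(t)e^{-it\Delta}f\,dt$, the estimate~\eqref{back} follows
from~\eqref{schr}.
\end{proof}

\rem An integer vector with $|k|\le M$ has at most $\min(d,M^2)$ nonzero
entries. By (iii), for arbitrary frequency sets and fixed $\rho<\pi/2$ the
condition number can thus become unbounded only if $d$ and $M$ tend to infinity
together. Whether this happens for some $\rho\in[\pi/(2\sqrt2),\pi/2)$ remains
open.

\section{Examples: the limits of the estimates}
\label{s:ex}

On the cube the bound $\pi/2$ cannot be raised for any $d$ and any integer
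$M\ge1$. The polynomial $\cos(\pi Mx_1)$ is admitted in all three parts of
Theorem~\ref{th:cube}, and finite subsets of its zero set have covering radius
arbitrarily close to $1/(2M)$. For such sampling points $A$ is singular. The
next result shows that $\pi/2$ is also optimal in Theorem~\ref{th:poly}, and
that the constant in~\eqref{osc} is optimal.

\begin{proposition}
(i) Let $K$ be a compact convex domain and $\rho>\pi/2$. For each $\Omega$ one
can choose sampling points with $\Omega\delta\le\rho$ in such a way that
$\kappa(A)\to\infty$ as $\Omega\to\infty$.

\noindent
(ii) Let $\rho>0$. The supremum of $\|\osc_\delta f\|/\|f\|$ over all $d$, all
$\Omega,\delta$ with $\Omega\delta=\rho$, and all nonzero
$f\in E_\Omega([0,1]^d)$ equals $e^\rho-1$.
\end{proposition}

\begin{proof}
(i) Fix $\theta\in(\pi/(2\rho),1)$ and a nonzero real smooth function $\chi$
with compact support in the interior of $K$. Let
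$u(x)=\chi(x)\cos(\theta\Omega\,v\cdot x)$, where $v$ is a unit vector. Starting
from any point of $K$ in one of the directions $\pm v$, we reach a zero of the
cosine or the boundary within distance $\pi/(2\theta\Omega)$. We can therefore
choose the sampling points among the zeros of $u$, with $\Omega\delta\le\rho$.

We have $\|(L-\theta^2\Omega^2)^du\|=O(\Omega^d)$. Write
$u=p+\sum_{j\ge0}u_j$, where $p\in E_\Omega(K)$ and $u_j$ has frequencies in
$(2^j\Omega,2^{j+1}\Omega]$. Then $\|u_j\|=O((4^j\Omega)^{-d})$. After
rescaling, \eqref{high} gives $\|u_j\circ T\|\le C2^{jd/2}\|u_j\|$ for the
nearest point map $T$. Since $u\circ T=0$, it follows that $\|p\circ T\|\to0$,
whereas $\|p\|\to\|\chi\|/\sqrt2$. Thus the smallest eigenvalue of $A$ tends to
$0$. The constant function shows that the largest one is at least $1$.

(ii) Let $\psi$ be the multiple of $2+\cos\pi t$ that is positive and has norm
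$1$ in $L^2[0,1]$. Put $g=\psi'/\psi$, $\lambda=\int_0^1\psi'^2$ and
$f(x)=\prod_{i=1}^d\psi(x_i)$. Under the probability measure $f^2dx$ the
coordinates are independent, and $g(x_i)^2$ has mean $\lambda$. Fix $\theta>1$
and set
\[
\Omega=\theta\sqrt{\lambda d},\qquad\delta=\rho/\Omega,\qquad
\eps=\rho/\Omega^2 .
\]
Define $Tx=(x_i+\eps g(x_i))_i$ if $\sum g(x_i)^2\le\Omega^2$, and $Tx=x$
otherwise. Since $g$ is smooth and vanishes at $0$ and $1$, this is a
$\delta$-map of the cube for large $d$. By the law of large numbers, with
probability tending to $1$,
\[
\log\frac{f(Tx)}{f(x)}=\eps\sum_ig(x_i)^2+O(d\eps^2)=\frac{\rho}{\theta^2}+o(1).
\]
Hence $\liminf\|f\circ T\|\ge e^{\rho/\theta^2}$ as $d\to\infty$.

The spectral measure of $f$ with respect to $L$ is the law of a sum of $d$
independent identically distributed variables with values in $\{0,\pi^2\}$ and
mean $\lambda$. So the projection $p$ of $f$ onto $E_\Omega$ satisfies
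$\|f-p\|\to0$. As $f-p\in E_{\pi\sqrt d}$ and $\pi\sqrt d\,\delta$ does not
depend on $d$, Theorem~\ref{th:convex}(i) gives $\|(f-p)\circ T\|\to0$.
Consequently
\[
\liminf_{d\to\infty}\frac{\|\osc_\delta p\|}{\|p\|}\ge
\liminf_{d\to\infty}\frac{\|p\circ T\|}{\|p\|}-1\ge e^{\rho/\theta^2}-1,
\]
and we let $\theta\to1$.
\end{proof}

Part (ii) does not say that $\log2$ is the critical value for the condition
number. Theorem~\ref{th:cube} shows that on the cube it is not. It says that a
larger range for general convex domains cannot be obtained by
improving~\eqref{osc}. The supremum of all $\rho$ for which
$\Omega\delta\le\rho$ guarantees a uniformly bounded condition number, over all
compact convex domains in all dimensions, lies between $\log2$ and $\pi/2$. We
do not know its value.

\end{document}
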